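# Approximating Rescue Craft Allocation under Phase-Shifted Tides

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a rescue fleet can be allocated in polynomial time when the tide closes different harbours at different times. Mucke, Renneke, Seesemann and Engelhardt showed that the problem is NP-hard and simplified it by assuming that harbours fall dry in one nested order. We allow every vessel at every station its own operable window in the tidal cycle. For one incident type, a fixed number of vessel types and no range limits, we give a $(21+\varepsilon)\rho$-approximation in every metric, where $\rho$ is the ratio of the largest to the smallest speed. On the sphere the ratio is $(1+\varepsilon)\rho$. The linear dependence on $\rho$ is optimal. A second window, a second incident type or an unbounded number of vessel types each makes the problem inapproximable. For the nested tides of Mucke et al. we obtain an approximation scheme on the sphere, with any incident types and a bounded speed ratio. No algorithm uses additional vessels.

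*Keywords:* Search and Rescue, Tides, Rescue Craft Allocation, Facility Location, Approximation Algorithms

## 1. Introduction

A rescue vessel in a tidal harbour can only leave while the water is deep enough. For the rest of the cycle its area must be covered from elsewhere. Since high water travels along the coast, the value of one station depends on how its operable hours fit with those of the others.

Mucke et al. [1] model this as the Rescue Craft Allocation Problem (RCAP). A given fleet is distributed over stations, at most one vessel per station, so as to minimize the expected weighted response time. Their integer program becomes too large with the full tide data. They therefore assume that whenever a vessel-station combination is operable, so is every combination that is operable more often. This removes all phase differences, and it comes without a guarantee. They also ask which aspect of the problem makes it hard.

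This work determines how far the tides can be kept in the model. Our main result (Theorem 12) allows each combination an arbitrary cyclic window. This covers every periodic tide that rises and falls once per cycle, with any phase and amplitude at each station. Table 1 lists the guarantees together with the lower bounds that delimit them.

| Tides | Incident types | Vessel types | Any metric | Sphere, doubling metrics | NP-hard ratio |
|---|---|---|---|---|---|
| one window | 1 | fixed | $(21+\varepsilon)\rho$ | $(1+\varepsilon)\rho$ | $1+0.36(\rho-1)$ for $\rho>1$ |
| nested | $f$ | fixed | $32f^2\rho$ | $1+\varepsilon$ for bounded $\rho$ | |
| two windows | 1 | 2 | | | any polynomial |
| one window | 2 | 3 | | | any polynomial |
| nested | 1 | unbounded | | | any polynomial |

*Table 1: Results. The algorithms for doubling metrics are randomized. The last three rows hold for equal speeds on a line.*

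The main obstacle is that a group of stations can cover exponentially many different parts of the cycle. This defeats the usual dynamic program even on a tree. We instead count allocations of each cost by inclusion–exclusion over the times at which a group is unavailable. These times cut the cycle into independent intervals (Lemma 7).

Section 2 reviews related work and Section 3 states the model. Section 4 contains the lower bounds and Section 5 the algorithms. We discuss the results in Section 6 and conclude in Section 7.

## 2. Related Work

Rescue vessels are usually placed by integer programming, as in [2] and the works surveyed in [1]. We are not aware of an earlier approximation guarantee for the RCAP.

Without tides and with identical vessels, the RCAP is the $k$-median problem. Its first constant-factor approximation is due to Charikar et al. [3], and a recent preprint [4] gives the optimal ratio $1+2/\mathrm e+\varepsilon$. Vessel-station compatibilities lead to matroid median, which has a constant-factor approximation [5]. Kumar and Sabharwal [6] treat nested capabilities and obtain a constant for two levels. Different speeds appear in non-uniform $k$-center [7], which was recently approximated for any fixed number of radii by Inamdar, Lochet and Panolan (see [8]). In all these problems an open facility is always available.

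Facilities that fail independently are studied in [9, 10]. Lu et al. [11] optimize against the worst correlation with given marginals. In facility leasing [12], time intervals are bought at a price and there is no fixed fleet. Covering a cycle by windows at a single location is the setting of cyclic scheduling [13]. Table 2 compares these models with ours.

| Source | Fixed fleet | Vessel types | Availability | Distance guarantee |
|---|---|---|---|---|
| Mucke et al. [1] | y | y | tides | n |
| Krishnaswamy et al. [5] | y | y | permanent | y |
| Kumar and Sabharwal [6] | y | two | permanent | y |
| Shen et al. [10] | n | n | independent failures | for uniform failures |
| Nagarajan and Williamson [12] | n | n | purchased intervals | y |
| This work | y | y | tides | y |

*Table 2: Closest earlier models, with [y]es and [n]o.*

Tree embeddings [14] lose a logarithmic factor and leave the problem on the tree to be solved. Our geometric lemmas avoid this loss by combining the filtering of [3] with the convex decomposition method of Carr and Vempala [15]. For doubling metrics we use random partitions in the style of Talwar [16]. The idea of treating badly cut demand with a constant-factor approximation comes from Cohen-Addad et al. [17]. Solving optimization problems by inclusion–exclusion counting is also a known technique, see for example [18].

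## 3. Model

We follow the notation of [1] where possible.

### 3.1 Parameters

There are $n$ vessel types with speeds $v_i$ and amounts $a_i\le m$, where $m$ is the number of stations. We scale the speeds so that the smallest is $1$ and the largest is $\rho$, and put $\alpha=\prod_i(a_i+1)\le(m+1)^n$. The set $C$ contains the allowed *placements* $(i,j)$ of a type $i$ at a station $j$.

There are $f$ incident types, and $(i,k)\in B$ means that vessel type $i$ is suitable for incident type $k$. The product of severity and frequency of type $k$ in zone $r$ is $\omega_{kr}\ge0$. Incident types with the same suitable vessels can be merged, so $f\le2^n$.

The tide states $e\in\mathcal U=\{1,\dots,T\}$ have probabilities $p_e$. Placement $(i,j)$ is operable in the states $W_{ij}\subseteq\mathcal U$. As operability is decided by draught, the sets $W_{ij}$ of one station are nested. Placements with $W_{ij}=\emptyset$ are deleted.

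We make two assumptions beyond [1].

- Stations and zones lie in a finite metric space $(V,d)$ with $|V|\ge2$. Several of them may share a point. The smallest and largest positive distances are $d_{\min}$ and $d_{\max}$.
- Every vessel can reach every zone. With reachability restrictions, even feasibility is NP-hard [1].

All numbers are rational. We write $N(r,\tau)$ for the set of stations within distance $\tau$ of zone $r$.

**Definition 1.** An instance has *one window* if every $W_{ij}$ is an interval of the cyclic order $1,\dots,T$. It is *nested* if all the $W_{ij}$ form a chain. For any instance, $\Lambda$ denotes the number of distinct unions of sets $W_{ij}$.

Water levels of the form $h_j+A_j\cos(t-\theta_j)$ give one window, and $\Lambda$ may then be exponential. Both simplified models of [1] are nested, so that $\Lambda\le nm+1$.

### 3.2 Feasible Solutions

An *allocation* is a set $M\subseteq C$ with at most one placement per station and at most $a_i$ placements of type $i$. It is *feasible* if for all $k$ and $e$ it contains a placement that is suitable for $k$ and operable in $e$. For a set $A$ of stations, $M[A]$ denotes the placements of $M$ at stations of $A$.

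### 3.3 Objective Function

Each incident is answered by the vessel that arrives first, so

$$\operatorname{cost}(M)=\sum_{k,r,e}\omega_{kr}\,p_e\min\{d_{jr}/v_i:(i,j)\in M,\ (i,k)\in B,\ e\in W_{ij}\}.$$

For $X\subseteq C$, let $\varphi_k(X)$ be the probability that no placement of $X$ is both suitable for $k$ and operable. It does not increase when $X$ grows. With $X(r,\tau)=\{(i,j)\in C:d_{jr}\le v_i\tau\}$, every feasible $M$ satisfies

$$\operatorname{cost}(M)=\sum_{k,r}\omega_{kr}\int_0^{d_{\max}}\varphi_k\big(M\cap X(r,\tau)\big)\,d\tau. \tag{1}$$

Let $\operatorname{dist}(M)$ be the cost when all speeds are set to $1$. It is given by (1) with $M[N(r,\tau)]$ in place of $M\cap X(r,\tau)$, and

$$\operatorname{cost}(M)\le\operatorname{dist}(M)\le\rho\operatorname{cost}(M). \tag{2}$$

## 4. Complexity

All instances in this section lie on a line, and in each a feasible allocation is easy to find.

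We start from sets $S_0,\dots,S_{\sigma-1}\subseteq\{0,\dots,\nu-1\}$ and an integer $K$, where $\sigma,\nu,K\ge2$. By Feige [19], it is NP-hard to distinguish the case that $K$ sets cover all elements from the case that any $K$ sets cover at most $0.635\nu$ elements.

Let $0<\varepsilon\le1/2$. The tide states are the residues modulo $\nu\sigma$. The *main state* of element $u$ is $u\sigma+\sigma-1$. The main states share probability $1-\varepsilon$ equally, and the others share $\varepsilon$ equally. For $0\le h<\sigma$, the window

$$I(h,u)=\{u\sigma+h,\dots,u\sigma+h+\sigma-1\}$$

contains exactly one main state, that of $u$.

There are $K$ groups of stations, at the points $1+g\varepsilon/K$ for $g=1,\dots,K$. Each group has one station for every pair $(h,u)$, with window $I(h,u)$. The fleet has $K\nu-\nu$ ordinary vessels, allowed everywhere, and $\nu$ special vessels, allowed at $(h,u)$ if $u\in S_h$. Each group has a zone of weight $\Omega$ at its own position. One more zone, of weight $1$, lies at $0$.

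Call an allocation *regular* if every group has an operable vessel in every state. The group zones then cost nothing. In any other allocation, some group zone is served from distance at least $\varepsilon/K$ in some state. We always take $\Omega$ so large that such allocations cost more than the lower bounds proved below.

**Lemma 2.** *If $K$ sets cover all elements, some regular allocation has an operable special vessel in every main state. In every regular allocation, the elements whose main state has an operable special vessel lie in a union of $K$ sets.*

*Proof.* Given a cover, let each group occupy the $\nu$ stations $(h,u)$ belonging to one chosen set $S_h$. For each element $u$, use a special vessel in one group whose set contains $u$. Use ordinary vessels elsewhere.

Conversely, a group needs at least $\nu$ windows to cover the cycle, so in a regular allocation each group has exactly $\nu$. These windows tile the cycle and hence have the same $h$. Special vessels of this group are operable only in main states of elements of $S_h$. ∎

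**Theorem 3.** *For every fixed $\rho>1$, it is NP-hard to approximate the RCAP within $1+0.36(\rho-1)$, even with one window, one incident type and two vessel types.*

*Proof.* Give special vessels speed $\rho$ and ordinary vessels speed $1$. If a cover exists, Lemma 2 gives an allocation of cost at most $(1+\varepsilon)(1/\rho+\varepsilon)$. In the other case, every regular allocation costs at least $(1-\varepsilon)(0.635/\rho+0.365)$. The quotient tends to $1+0.365(\rho-1)$ as $\varepsilon\to0$. ∎

**Theorem 4.** *With equal speeds, it is NP-hard to approximate the RCAP within any polynomial factor in each of the following cases:*

*(a) one window, two incident types and three vessel types;*

*(b) every $W_{ij}$ is a union of two cyclic intervals, with one incident type and two vessel types;*

*(c) two nested tide states, one incident type and an unbounded number of vessel types.*

*Proof.* Let $R\ge 2$ be exponential in the size of the instance we reduce from. A *reserve* is a vessel of its own type, suitable for all incidents, with an always operable station. This station accepts no other vessel, and the reserve is allowed nowhere else.

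(a) Use the construction above with $\varepsilon=1/R$ and a reserve at $-R$. The group zones have incidents of the first type, which every vessel can handle. The zone at $0$ has incidents of the second type, which only special vessels and the reserve can handle. If a cover exists, the optimum is at most $1+\varepsilon+\varepsilon R\le3$. Otherwise, every regular allocation needs the reserve in some main state and costs at least $R/(2\nu)$.

(b) We reduce from Set Cover [20] with budget $K$. There is one zone at $0$ and a reserve at $1$. All other stations are at $0$. Each element is a tide state, and all states are equally likely. A set $S=\{u_1,\dots,u_s\}$ receives consecutive private states $1,\dots,2s-2$ and two kinds of stations:

- *off* stations, operable in $\{2l-1,2l\}$, for $1\le l<s$;
- *on* stations, operable in $u_l$ and in $\{2l-2,2l-1\}\cap[1,2s-2]$, for $1\le l\le s$.

There are $K+\sum_S(|S|-1)$ vessels besides the reserve. The private states of $S$ are covered by its off stations, and also by its on stations. Covering them takes at least $s-1$ vessels, and exactly $s-1$ suffice only on the off stations. So in an allocation of cost $0$, at most $K$ sets use an on station. Thus the optimum is $0$ exactly if a cover of size $K$ exists.

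(c) We reduce from 3-Dimensional Matching [20]. Low water has probability $1/R$, and high water has the rest. Deep stations are always operable and shallow stations only at high water. Each element is a vessel type. An element $x$ of the first coordinate that lies in $\deg(x)\ge1$ triples has $\deg(x)-1$ vessels. Every other element has one vessel.

The $g$-th triple $(x,y,z)$ gets a zone of weight $1$ at $gR$ and three stations: a deep one at $gR$ for $x$, a shallow one at $gR$ for $y$, and a deep one at $gR+1$ for $z$. Call the triple *served* if its first station is occupied, or both of the others are. The zone of a served triple costs at most $1/R$. The zone of any other triple costs at least $\min\{1,(R-1)/R\}\ge1/2$.

If all triples are served, each $x$ has a triple that uses its $y$ and $z$ vessels, and these triples form a perfect matching. Conversely, a perfect matching lets us serve all triples. ∎

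Every window is a superlevel set of a sinusoid. Every union of two windows is a superlevel set of a trigonometric polynomial of degree two, since one can multiply $\sin((t-t_l)/2)$ over the four endpoints $t_l$. Part (b) therefore applies as soon as the tide has one overtone.

## 5. Approximation Algorithms for RCAP

We first optimize objectives that are organized along a tree, and then reduce the RCAP to them.

### 5.1 Tree objectives

**Definition 5.** Consider a rooted tree whose leaves are the stations and whose nodes have at most $\Delta$ children. A node also denotes the set of stations below it. A *tree objective of degree $\Delta$* is a function

$$G(M)=\sum_t c_t\,\varphi_{k_t}(M\cap X_t),\qquad c_t\ge0,$$

in which each *term* $t$ is attached to an inner node $A$. The set $X_t$ is a union of sets $\{(i,j)\in C:j\in A'\}$, where $i$ is a vessel type and $A'$ is a child of $A$. The objective is *speed-free* if each $X_t$ consists of all placements in a union of children of $A$.

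**Lemma 6.** *A tree objective can be minimized over the feasible allocations in time polynomial in the input size and $(\alpha\Lambda^n)^\Delta$.*

*Proof.* The *signature* of $M$ at a node $A$ records, for each vessel type, the number of its placements in $M[A]$ and the union of their sets $W_{ij}$. There are at most $\alpha\Lambda^n$ signatures. The signatures at the children of $A$ determine the signature at $A$ and the values of all terms attached to $A$. The signature at the root determines feasibility. Proceeding from the leaves, we store for every node and attainable signature a partial allocation that minimizes the sum of the terms at or below the node. ∎

### 5.2 Phase-shifted windows

For windows, $\Lambda$ is too large for Lemma 6. The next lemma avoids storing unions.

**Lemma 7.** *Suppose the instance has one window and $f=1$, and $G$ is a speed-free tree objective. Then $G$ can be minimized over the feasible allocations within a factor $1+\varepsilon$, in time polynomial in the input size, $\alpha$, $(T+1)^\Delta$ and $1/\varepsilon$.*

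*Proof.* Delete the unsuitable vessel types. Let $\chi_{te}(M)$ be $1$ if no placement of $M\cap X_t$ is operable in $e$, and $0$ otherwise. Then $G=\sum_{t,e}c_tp_e\chi_{te}$. Attach an extra term with $X_t=C$ to the root. An allocation is feasible exactly if $\chi_{te}=0$ for this term and all $e$.

We first solve a version in which each pair $(t,e)$ either is forbidden or has an integer price $P_{te}\ge0$. We seek an allocation with $\chi_{te}=0$ on all forbidden pairs that minimizes $\sum P_{te}\chi_{te}$.

*The generating function.* Let $y,x_1,\dots,x_n$ be variables. Put $\gamma_{te}=-1$ for forbidden pairs and $\gamma_{te}=y^{P_{te}}-1$ otherwise. Write $x^M=\prod_{(i,j)\in M}x_i$, and write $t\preceq A$ if $t$ is attached to $A$ or to a descendant of $A$.

For $I\subseteq\mathcal U$, let $\mathcal M(A,I)$ be the family of sets of placements at stations of $A$, at most one per station, whose windows are all contained in $I$. Define

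$$F(A,I)=\sum_{M\in\mathcal M(A,I)}x^M\prod_{t\preceq A}\ \prod_{e\in I}\big(1+\gamma_{te}\chi_{te}(M)\big).$$

We compute modulo $x_1^{a_1+1},\dots,x_n^{a_n+1}$. In $F(\text{root},\mathcal U)$, each allocation that respects the forbidden pairs contributes $x^My^{\text{price}}$, and nothing else contributes. The smallest exponent of $y$ is therefore the optimum.

*Cutting the cycle.* We claim that

$$F(A,I)=\prod_JF(A,J), \tag{3}$$

where $J$ runs over the maximal cyclic intervals of $I$, and $F(A,\emptyset)=1$. A window contained in $I$ lies in exactly one $J$. Two windows of the same station are nested and nonempty, so they lie in the same $J$. Hence $\mathcal M(A,I)$ is the product of the families $\mathcal M(A,J)$. For $e\in J$, the value $\chi_{te}$ depends only on the placements with windows in $J$. This proves (3). It remains to compute $F(A,I)$ for the $O(T^2)$ cyclic intervals $I$, including $\mathcal U$.

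*The recursion.* At a leaf $j$ we have $F(j,I)=1+\sum_{i:\,W_{ij}\subseteq I}x_i$.

Let $A$ have children $A_1,\dots,A_\delta$. Let $\xi_{he}(M)$ be $1$ if no placement of $M[A_h]$ is operable in $e$, and $0$ otherwise. Since $G$ is speed-free, $\chi_{te}$ is a product of some of the $\xi_{he}$ for every $t$ attached to $A$. Multiplying out one factor at a time and using $\xi_{he}^2=\xi_{he}$, we compute polynomials $\lambda_{eS}\in\mathbb Z[y]$ with

$$\prod_{t\text{ attached to }A}(1+\gamma_{te}\chi_{te})=\sum_{S\subseteq\{1,\dots,\delta\}}\lambda_{eS}\prod_{h\in S}\xi_{he}.$$

Insert this into $F(A,I)$ and choose one summand $S_e$ for each $e\in I$. If $h\in S_e$, only those $M$ survive whose windows in $A_h$ avoid $e$. For such $M$ we have $\chi_{te}=1$ for all $t\preceq A_h$. The factors of these terms at state $e$ thus multiply to

$$E_{he}=\prod_{t\preceq A_h}(1+\gamma_{te}),$$

which does not depend on $M$. The remaining sum factors over the children:

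$$F(A,I)=\sum_{(S_e)_{e\in I}}\ \prod_{e\in I}\Big(\lambda_{eS_e}\prod_{h\in S_e}E_{he}\Big)\ \prod_{h=1}^{\delta}F\big(A_h,\{e\in I:h\notin S_e\}\big). \tag{4}$$

*Evaluating (4).* Call $e$ a *mark* of child $h$ if $e\notin I$ or $h\in S_e$. By (3), the last factor for $h$ is the product of $F(A_h,J)$ over the gaps $J$ between cyclically consecutive marks. It is $F(A_h,\mathcal U)$ if $h$ has no mark.

Scan $e=1,\dots,T$ and remember, for each child, its first and its latest mark, if any. There are at most $(T+1)^{2\Delta}$ such records. For each record, keep the sum of the partial products that lead to it.

- At $e\in I$, try every $S_e$ and multiply by the bracket in (4).
- When a child receives a mark other than its first, multiply by the value of the gap just closed.
- At the end, multiply for each child by the value of the gap from its latest to its first mark, or by $F(A_h,\mathcal U)$ if it has none.

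The sum over all final records is (4). Every polynomial involved has at most $\alpha(1+\sum P_{te})$ monomials. Its coefficients are signed counts of at most exponentially many objects, so they have polynomial length.

To find an optimal allocation, go through the placements and delete each one whose deletion leaves the optimum unchanged. What remains contains an optimal allocation and has no dispensable placement. So it is that allocation.

*Rounding.* Let $M^*$ minimize $G$ among the feasible allocations, and let $q$ be the number of pairs $(t,e)$. By trying all values, we may assume that we know

$$c^*=\max_{t,e}c_tp_e\chi_{te}(M^*)\le G(M^*).$$

Forbid the pairs of the extra term and all pairs with $c_tp_e>c^*$. Give the other pairs price $\lfloor qc_tp_e/(\varepsilon c^*)\rfloor\le q/\varepsilon$, or price $0$ if $c^*=0$. The allocation found is feasible and has value at most $G(M^*)+\varepsilon c^*$. ∎

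### 5.3 Clustering of zones

A *$\sigma$-clustering* is a map $\psi$ from zones to zones such that $d(r,\psi(r))\le\sigma$ for all $r$ and distinct zones in its image are more than $\sigma$ apart.

**Lemma 8.** *Given weights $\omega_r\ge0$, we can compute in polynomial time a distribution on polynomially many $\sigma$-clusterings such that, for every real function $g$ on the zones,*

$$\mathbb E\sum_r\omega_r\,g(\psi(r))=\sum_r\omega_r\,g(r).$$

*Proof.* Let $\omega^\psi$ be the vector obtained by moving the weight of each $r$ to $\psi(r)$. We must write $\omega$ as a convex combination of such vectors.

Given $g$, repeatedly take an unassigned zone with smallest $g$ and assign to it all unassigned zones within distance $\sigma$. This gives a $\sigma$-clustering with $g(\psi(r))\le g(r)$ for all $r$. Thus the system

$$\langle g,\omega^\psi-\omega\rangle\ge1\quad\text{for all }\psi$$

has no solution $g$, and we can find a violated inequality for any $g$. From such a separation oracle, the ellipsoid method finds an infeasible subsystem in polynomial time [21, Chapter 6]. By Farkas' lemma, $\omega$ is a convex combination of the vectors $\omega^\psi$ in this subsystem. A linear program gives the coefficients. ∎

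We apply this at every scale. Fix $\beta\in\{1,2\}$, put $\mu=\beta f$, and fix an integer $L\ge4\mu-1$. Define

$$b_s=\frac{d_{\min}}{4\mu}L^s,\qquad o_s=\big(4\mu-\tfrac12\big)b_s,\qquad\kappa=(8\mu-1)L.$$

The *level* $s(\tau)$ of $\tau\ge0$ is the least $s\ge0$ with $\tau<o_{s+1}$. The number $H=s(d_{\max})$ is polynomial in the input size.

For each level $s\le H$ and incident type $k$, draw a $2\mu b_s$-clustering $\psi_{ks}$ from Lemma 8 with weights $\omega_{kr}$. The pairs $(k,\psi_{ks}(r))$ are the *centres* of level $s$. Join two centres of level $s$ if their distance is at most $2\beta b_s$.

No connected component contains two centres of the same incident type. Otherwise, a shortest path among those joining two such centres would have at most $f$ edges. Its ends would be at most $2\mu b_s$ apart, which is impossible. So every component has at most $f$ centres.

Choose a radius $R_s\in[b_s,\beta b_s]$. The *region* of a component is the set of points of $V$ within distance $R_s$ of one of its centres. Different regions of level $s$ are disjoint. Every point of a region is within distance $(2f-1)\beta b_s\le(2\mu-1)b_s$ of all centres of its component.

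Let $h_s:V\to V$ send each region to the position of one of its centres and fix all other points. Put $\pi_s=h_s\circ\dots\circ h_0$, with $\pi_{-1}$ the identity. For all $x\in V$,

$$d(x,\pi_{s-1}(x))\le(2\mu-1)\sum_{u<s}b_u\le b_s/2. \tag{5}$$

Finally, let $A_s(k,r)$ be the set of stations $j$ for which $\pi_{s-1}(j)$ lies in the region of $(k,\psi_{ks}(r))$.

**Lemma 9.** *The sets $A_s(k,r)$ form a laminar family. For $\tau\le d_{\max}$ and $s=s(\tau)$,*

$$N(\psi_{ks}(r),b_s/2)\subseteq A_s(k,r)\subseteq N(r,\tau). \tag{6}$$

*Moreover, for every feasible $M$,*

$$\mathbb E\sum_{k,r}\omega_{kr}\int_0^{d_{\max}}\varphi_k\Big(M\big[N(\psi_{k,s(\tau)}(r),b_{s(\tau)}/2)\big]\Big)\,d\tau\le\kappa\operatorname{dist}(M). \tag{7}$$

*Proof.* The set $A_s(k,r)$ consists of the stations in one fibre of $\pi_s$. Fibres of $\pi_s$ are unions of fibres of $\pi_{s-1}$, which gives laminarity.

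The first inclusion follows from (5) and $R_s\ge b_s$. For the second, a station of $A_s(k,r)$ has distance at most

$$2\mu b_s+(2\mu-1)b_s+b_s/2=o_s$$

from $r$. If $s\ge1$, then $o_s\le\tau$. If $s=0$, then $o_s<d_{\min}$ and the distance is $0$.

By Lemma 8, the expectation in (7) equals the same expression with $r$ in place of $\psi_{k,s(\tau)}(r)$. We have $b_{s(\tau)}/2=o_{s(\tau)+1}/\kappa>\tau/\kappa$. The integrand is therefore at most $\varphi_k(M[N(r,\tau/\kappa)])$, and a change of variable gives (7). ∎

**Lemma 10.** *In polynomial time we can list speed-free tree objectives of degree $2$ with the following property. Every listed $G$ satisfies $G\ge\operatorname{cost}$ on all feasible allocations, and for each feasible $M$ some listed $G$ satisfies*

$$G(M)\le(8f-1)(4f-1)\rho\operatorname{cost}(M).$$

*Proof.* Take $\beta=1$ and $L=4f-1$, and put

$$G(M)=\sum_{k,r}\omega_{kr}\int_0^{d_{\max}}\varphi_k\big(M[A_{s(\tau)}(k,r)]\big)\,d\tau.$$

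The integral is a finite sum over levels. A laminar family extends to a tree of degree $2$ in which every nonempty member is an inner node. So $G$ is a speed-free tree objective. By (2), (6) and (7),

$$\operatorname{cost}(M)\le G(M),\qquad\mathbb E\,G(M)\le\kappa\rho\operatorname{cost}(M).$$

Independence of the clusterings was not used. We may thus select all of them with one uniform number in $[0,1]$. This leaves polynomially many outcomes, which we list. ∎

### 5.4 The sphere and other doubling metrics

A metric has doubling dimension $D$ if every ball is covered by $2^D$ balls of half the radius. We only use the following consequence. In a set of diameter $x$, the number of points at pairwise distance more than $x'$ is bounded in terms of $D$ and $x/x'$. Finite sets with great-circle distances, as used in [1], have bounded $D$.

**Lemma 11.** *Fix $f$, $D$, $\varepsilon\in(0,1/2]$ and an upper bound on $\rho$. In randomized polynomial time we can construct a tree objective $G$ of constant degree such that, for every feasible $M$,*

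$$\operatorname{cost}(M)\le G(M)\ \text{ always},\qquad\mathbb E\,G(M)\le(1+3\varepsilon)\operatorname{cost}(M).$$

*If $\rho=1$, then $G$ is speed-free.*

*Proof.* Use Section 5.3 with $\beta=2$ and independent uniform radii $R_s\in[b_s,2b_s]$. Only polynomially many ranges of each radius need to be distinguished. The constant $L$ is chosen below. Until the last step we condition on the clusterings.

*Partitions.* For each $s$, fix an ordered maximal set of points of $V$ at pairwise distance more than $b_s/4$, called the net. Assign each point of $V$ to the first net point within distance $R_s/4$. Let $\mathcal P_s$ be the partition in which two points are together if they have the same net point and lie in the same region of level $s$, or both in none. Its parts have diameter at most $b_s$.

There is a constant $K_1\ge1$, depending only on $f$ and $D$, such that every $Y\subseteq V$ satisfies

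$$\Pr[\mathcal P_s\text{ splits }Y]\le K_1\operatorname{diam}(Y)/b_s. \tag{8}$$

This is trivial if $\operatorname{diam}Y\ge b_s$. Otherwise, only boundedly many balls around centres and net points can meet $Y$. The set $Y$ is split only if one of these balls splits it. For each ball, this confines $R_s$ to an interval of length at most $4\operatorname{diam}Y$.

If $Y$ is not split, $h_s(Y)$ is $Y$ or a single point. In any case $h_s$ moves points by at most $2\mu b_s$. Hence

$$\mathbb E\operatorname{diam}h_s(Y)\le(1+4\mu K_1)\operatorname{diam}Y.$$

Choose an integer $L\ge2(1+4\mu K_1)$.

Now fix $r$ and $s$, and let $Y$ be the set of positions of $N(r,\rho o_{s+1})$. By (5), $\operatorname{diam}\pi_s(Y)\le K_2b_s$ with $K_2=\rho\kappa+L$. For $u>s$, independence of the radii gives

$$\mathbb E\operatorname{diam}\pi_{u-1}(Y)\le(L/2)^{u-1-s}K_2b_s\le2^{s-u}K_2b_u.$$

Together with (8), for every integer $g\ge1$,

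$$\Pr[\mathcal P_u\text{ splits }\pi_{u-1}(Y)\text{ for some }u\ge s+g]\le2^{1-g}K_1K_2. \tag{9}$$

Choose constants $g$ and then $\ell$ such that

$$2L^{-g}\le\varepsilon,\qquad2^{1-g}K_1K_2+2g/\ell\le\varepsilon/(\kappa\rho).$$

*The tree.* Draw a uniform residue $\theta$ modulo $\ell$. The *tree levels* are $0$, $H+1$, and the levels between them that are congruent to $\theta$. For a tree level $u$, put two stations in the same *$u$-cell* if, for all $u'$ with $u\le u'\le H$, their images under $\pi_{u'-1}$ lie in the same part of $\mathcal P_{u'}$. The cells form a tree whose root is the single $(H+1)$-cell.

By (5), a $u$-cell with $u\le H$ has diameter at most $2b_u$. In particular, a $0$-cell has diameter $0$, and we place an arbitrary binary tree below it. The root has diameter less than $o_{H+1}$.

A $u$-cell with $u>0$ is divided into its children by at most $\ell$ partitions $\mathcal P_{u'}$ with $u-\ell\le u'<u$. Its image under $\pi_{u'-1}$ has diameter at most $(4\mu L^\ell+1)b_{u'}$, so it meets boundedly many parts of $\mathcal P_{u'}$. The degree of the tree is therefore constant.

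*The terms.* For $s\le H$, let $s^-\le s<s^+$ be the adjacent tree levels. Call $(r,s)$ *good* if

1. $N(r,\rho o_{s+1})$ lies in one $s^+$-cell, and
2. $s^-=0$ or $s^-\le s-g$.

With probability at least $1-2g/\ell$, no integer strictly between $s-g$ and $s+g$ is congruent to $\theta$. Then condition 2 holds, and condition 1 can fail only through the event in (9). So $(r,s)$ is bad with probability at most $\varepsilon/(\kappa\rho)$.

We obtain $G$ from (1) by replacing each $X(r,\tau)$ with a subset $X'$, which may depend on $k$. This ensures $G\ge\operatorname{cost}$. Let $s=s(\tau)$.

If $(r,s)$ is good, $X'$ consists of the placements $(i,j)$ for which the whole $s^-$-cell of $j$ is within distance $v_i\tau$ of $r$. By condition 1, these cells are children of one $s^+$-cell. By condition 2, $s^-$-cells have diameter $0$ or at most $2b_{s-g}\le\varepsilon b_s\le\varepsilon\tau$. Hence

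$$X(r,(1-\varepsilon)\tau)\subseteq X'\subseteq X(r,\tau).$$

If $(r,s)$ is bad, $X'$ consists of all placements in $A_s(k,r)$. It is a subset of $X(r,\tau)$ by (6). The set $A_s(k,r)$ is a union of $s^-$-cells, because $\mathcal P_s$ respects the regions. It lies in one $s^+$-cell, because $\pi_s$ is constant on it.

In both cases $X'$ is a valid term, and it takes polynomially many values as $\tau$ varies. If all speeds are equal, it does not distinguish between vessel types.

*The expectation.* The good terms contribute at most $\operatorname{cost}(M)/(1-\varepsilon)$. By (6), a bad term is at most the corresponding integrand of (7), which depends only on the clusterings. Given the clusterings, the term is bad with probability at most $\varepsilon/(\kappa\rho)$. By (7) and (2), the bad terms contribute at most

$$\frac{\varepsilon}{\kappa\rho}\,\kappa\operatorname{dist}(M)\le\varepsilon\operatorname{cost}(M)$$

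in expectation. Finally, $1/(1-\varepsilon)+\varepsilon\le1+3\varepsilon$. ∎

### 5.5 Approximation guarantees

Each algorithm below returns a feasible allocation or correctly reports that none exists. For the randomized algorithms, the ratio holds in expectation.

**Theorem 12.** *Fix $\varepsilon>0$ and the number of vessel types. For instances with one window and one incident type, the RCAP has*

*(a) a deterministic polynomial-time $(21+\varepsilon)\rho$-approximation in every metric;*

*(b) a randomized polynomial-time $(1+\varepsilon)\rho$-approximation in metrics of fixed doubling dimension.*

*Proof.* For (a), apply Lemma 7 to every objective from Lemma 10 and return the cheapest allocation found. For (b), apply Lemma 11 to the instance with unit speeds, then use Lemma 7 and (2). In both cases, rescale $\varepsilon$. ∎

**Theorem 13.** *Fix the number of vessel types. For arbitrary tides and incident types, the RCAP has the following algorithms, which run in time polynomial in the input size and $\Lambda$:*

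*(a) a deterministic $32f^2\rho$-approximation in every metric;*

*(b) for fixed $\varepsilon$, fixed doubling dimension and bounded $\rho$, a randomized $(1+\varepsilon)$-approximation.*

*In particular, both run in polynomial time on nested instances.*

*Proof.* Combine Lemma 6 with Lemma 10 for (a), and with Lemma 11 for (b), using $f\le2^n$. ∎

**Corollary 14.** *Consider one window, one incident type and a fixed number $n\ge2$ of vessel types. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio is $\Theta(\rho)$. On the sphere, a randomized approximation scheme exists for $\rho=1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none exists for any $\rho>1$.*

*Proof.* This follows from Theorems 3 and 12, since the instances of Theorem 3 can be scaled onto an arc of a great circle. ∎

## 6. Discussion

The nested simplification can lose an unbounded factor. Take three equally likely states, one zone and two identical vessels. Two stations lie at the zone, one dry in the first state and the other in the second. A third station at distance $1$ never falls dry. The optimum is $0$. In the simplified model the two near stations fall dry together, so the third must be used, and the true cost becomes $1/3$. Theorem 12 applies to such instances without simplifying the tide.

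The results also locate the difficulty of the RCAP. With equal speeds and one incident type, the problem without tides is a matroid median problem. It has a constant-factor approximation for any number of vessel types [5], and by Theorem 4(c) a single low-water state destroys this. For a fixed number of types on the sphere, phase differences alone and bounded speed differences under nested tides both permit an approximation scheme. Phase and speed differences together do not.

The lower bounds use many short windows at nearby stations. Suppose instead that there are $h$ states such that every maximal operable interval contains one of them. Then every union has at most $h$ intervals, so $\Lambda\le(T+1)^{2h}$. For fixed $h$, Theorem 13 therefore also covers phase shifts and several windows, with any incident types.

Our results are theoretical. The exponents in the approximation schemes are large, and we report no computational study.

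## 7. Conclusion

We have shown that arbitrary phase shifts in a tide with one window per cycle can be handled without enlarging the fleet, at a ratio that is optimal up to a constant. The restrictions to one window, one incident type and a fixed number of vessel types are each necessary. For the simplified models of [1], without range limits, any fixed accuracy can be reached in polynomial time on the sphere when the number of vessel types and the speed ratio are bounded.

### 7.1 Further research

First, on the sphere the best ratio for one window lies between $1+0.36(\rho-1)$ and $\rho$, and its exact value is open. Second, we do not know whether the dependence on $\rho$ in Theorem 13 can be removed. Third, our clustering uses the assumption of [1] that incident rates do not depend on the tide. Lemma 7 allows a separate price for every term and state, so only the geometric step would have to be extended to tide-dependent demand.
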